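# Uniform Error Bounds and Proper Pareto Optimality Conditions for Generic Multiobjective Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems with equilibrium constraints that have $r\ge2$ objectives and a compact feasible region. We introduce a constraint qualification that covers all $\varepsilon$-constraint problems, at all levels, with one constant. For subanalytic data it holds after almost every linear perturbation of the objectives, however degenerate the constraints are. It also holds for generic $C^\infty$ data. It yields a Hoffman-type theorem without convexity. Given upper bounds on any $s$ objectives, the distance from a feasible point to the solution set, enlarged by at most $s$ points, is at most a constant times the residual to the power $1/(s+1)$, and the constant does not depend on the bounds. For Lipschitz objectives, trade-offs then obey an $r$-th root bound with one constant for the whole Pareto set, apart from $r-1$ exceptional points for each solution and objective. If, in addition, the data are $C^1$ and the constraints satisfy the MPEC Abadie condition, every weakly Pareto optimal solution lies within $C\tau^{1/(r-1)}$ of a proper Pareto M-stationary point whose objective multipliers have ratios at most $1+1/\tau$. The number $s$ and the exponents $1/(s+1)$ and $1/r$ are optimal among bounds independent of the dimension.

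**Keywords** Multiobjective problem with equilibrium constraints · Constraint qualification · Uniform error bound · Proper Pareto stationarity · Genericity

**Mathematics Subject Classification** 90C29 · 90C33 · 90C31 · 90C46

## 1 Introduction

Mathematical problems with equilibrium constraints (MPEC) violate the classical constraint qualifications and need an optimality theory of their own [1,2]. A multiobjective problem with equilibrium constraints (MOPEC) has a second difficulty. An objective may receive a zero multiplier at a Pareto optimal solution, and its trade-off against the other objectives may be unbounded [3,4].

Zhang, Zhang, Lin and Yang [5] obtain positive multipliers by imposing an MPEC-type constraint qualification on each $\varepsilon$-constraint problem at the solution. Such assumptions cannot be expected on the whole Pareto set: Example 4.1 gives an open set of problems in which some Pareto optimal solution has no positive multipliers. In this paper, we ask which constraint qualification a typical problem does satisfy, at all points and all levels at once, and what it says about proper Pareto optimality.

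For linear inequalities the answer is Hoffman's error bound [6], whose constant does not depend on the right-hand side. Without convexity such a bound is false with any exponent, because a new component of the solution set can appear when the right-hand side moves. We show that, generically, $s$ inequalities have only $s$ such obstructions. Let the feasible region $\mathcal F$ be compact. For a generic problem there is a constant $C$ such that, for every set $I$ of $s$ objectives and every $b\in\mathbb R^I$, some set $Z$ of at most $s$ points satisfies
$$\operatorname{dist}\big(x,\ \{y\in\mathcal F: f_I(y)\le b\}\cup Z\big)\le C\max_{i\in I}\,(f_i(x)-b_i)_+^{1/(s+1)},\qquad\forall x\in\mathcal F .$$
Here "generic" has either of two meanings. For subanalytic data, it refers to almost every linear perturbation of the objectives, and no constraint qualification is imposed on $\mathcal F$. For $C^\infty$ data, it refers to a residual set of problems. The exponent and the number of points do not depend on the dimension or on the number of constraints. For Lipschitz objectives, we deduce uniform bounds on trade-offs and on the Pareto front. For $C^1$ data satisfying the MPEC Abadie condition, we also deduce a uniform approximation by proper Pareto M-stationary points.

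The closest earlier results are of three kinds.

- Analytic and polynomial systems have Hölder error bounds for each fixed right-hand side [1,7], but the exponent can be exponentially small in the dimension [8]. See [9] for parametric systems, and [10] for a pointwise estimate in polynomial Pareto optimization that cannot be made uniform on compact sets.
- Constraint qualifications and quadratic growth are generic for a single objective [11–14]. These results discard exceptional right-hand sides. In a multiobjective problem, the Pareto set itself passes through the exceptional levels.
- In the framework of Smale [15], Wan [16] proved that a generic smooth unconstrained problem has, at each point, a sufficient jet of order $\min\{n,r\}+1$; see the account in [17]. This amounts to a gradient inequality near each point, so exponents of the present size are classical in that pointwise setting. The constants and neighborhoods there depend on the point.

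Our contribution is the uniform and global inequality with its sharp number of exceptional points, which also covers degenerate constraints and nonsmooth objectives in the subanalytic case. To our knowledge, it is new even without equilibrium constraints.

Section 2 collects the tools. Section 3 introduces the constraint qualification, proves that it is generic, and derives the error bound. Section 4 treats trade-offs and proper Pareto stationarity, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $a_+:=\max\{a,0\}$, $e$ is the vector of ones, and $e^i$ is the $i$-th unit vector. We write $\Delta^s$ for the set of nonnegative vectors in $\mathbb R^s$ whose entries sum to one. The problem under study is
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle=0, \tag{1}$$
where $f,g,h,G,H$ are continuous maps from $\mathbb R^n$ to $\mathbb R^r,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$, respectively, and $r\ge2$. Unless stated otherwise, the feasible region $\mathcal F$ is nonempty and compact, with diameter $D$. Put $\mathcal I_f:=\{1,\dots,r\}$ and $\mathcal I_f^{-k}:=\mathcal I_f\setminus\{k\}$.

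For a nonempty $I\subseteq\mathcal I_f$ and a level $b\in\mathbb R^I$, let
$$\psi_{I,b}(x):=\max_{i\in I}\,(f_i(x)-b_i),\qquad Q_I(b):=\{x\in\mathcal F:\psi_{I,b}(x)\le0\}.$$
An index attaining the maximum is called active. The $k$-th $\varepsilon$-constraint problem minimizes $f_k$ over $Q_{\mathcal I_f^{-k}}(b)$, and we denote its value by $v_k(b)$. For $b\in\mathbb R^r$ and $\tau>0$, the augmented Chebyshev function [18] is
$$\Phi_{b,\tau}(x):=\psi_{\mathcal I_f,b}(x)+\tau\sum_{i=1}^r f_i(x).$$

**Definition 2.1** (a) A point $x^*\in\mathcal F$ is Pareto optimal iff no $x\in\mathcal F$ has $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is locally Pareto optimal iff this holds in a neighborhood of $x^*$. It is weakly Pareto optimal iff no $x\in\mathcal F$ has $f_i(x)<f_i(x^*)$ for all $i$.

(b) The slope of a function $\psi$ on $\mathcal F$ is
$$|\nabla\psi|(x):=\limsup_{y\to x,\ y\in\mathcal F\setminus\{x\}}\frac{(\psi(x)-\psi(y))_+}{\|x-y\|},$$
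with the value zero at isolated points.

**Definition 2.2** Let the data be $C^1$ and $x\in\mathcal F$. Call $i$ biactive iff $G_i(x)=H_i(x)=0$.

(a) The MPEC-LICQ holds at $x$ iff the components of $(g,h,G,H)$ that vanish at $x$ have linearly independent gradients.

(b) The MPEC Abadie condition (MPEC-ACQ) holds at $x$ iff the tangent cone of $\mathcal F$ at $x$ equals the linearized cone $\mathcal L(x)$. This cone is obtained by linearizing the active constraints and keeping $0\le\langle\nabla G_i(x),d\rangle\perp\langle\nabla H_i(x),d\rangle\ge0$ for biactive $i$. The MPEC-LICQ implies the MPEC-ACQ [2].

(c) Following [5], $x$ is a proper Pareto M-stationary point iff there are multipliers with
$$\nabla f(x)\sigma+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)u-\nabla H(x)v=0,\qquad\sigma\ge e,\quad\lambda\ge0,$$
such that $\lambda_jg_j(x)=u_iG_i(x)=v_iH_i(x)=0$ for all $i,j$, and either $u_i,v_i>0$ or $u_iv_i=0$ for each biactive $i$.

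We call a set or a map *tame* iff it is globally subanalytic. Semialgebraic sets and compact subanalytic sets are tame, and first-order formulas in tame sets define tame sets. We use the following standard facts [19].

- (T1) A tame set can be partitioned into finitely many tame $C^1$ manifolds, compatibly with finitely many given tame sets, so that given tame maps are $C^1$ on each piece. In particular, a tame set is null or has interior points.
- (T2) A tame family of nonempty sets has a tame selection.
- (T3) A tame function on $]0,1[$ either vanishes near $0$ or is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\neq0$ and $\alpha$ rational.
- (T4) The members of a tame family of functions of one variable are piecewise monotone, with a common bound on the number of pieces.

**Lemma 2.1** *Let $U$ be an open Euclidean ball and let $u:U\times\,]0,1[\,\to\mathbb R$ be tame. For almost every $A\in U$, the function $u$ is $C^1$ near $(A,t)$ for all small $t$, and, for every rational $\alpha$,*
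$$u(A,t)=O(t^\alpha)\ \Longrightarrow\ \nabla_Au(A,t)=O(t^\alpha)\qquad(t\downarrow0).$$

*Proof* Partition $U\times\,]0,1[$ by (T1). The pieces that are not open form a null tame set. Its slice over almost every $A$ is null, hence finite. This proves the first assertion.

Fix $\alpha$, and put $w:=t^{-\alpha}u$ and $\hat w:=w/\sqrt{1+w^2}$. Since $|\hat w|\le1$, (T4) bounds the variation of $\hat w(\cdot,t)$ on every coordinate line, uniformly in the line and in $t$. Hence $\int_U\|\nabla_A\hat w(A,t)\|\,dA$ is bounded for almost all $t$. By (T3), the integrand has a limit in $[0,\infty]$ as $t\downarrow0$. By Fatou's lemma, this limit is finite for almost every $A$. If $w(A,\cdot)$ is bounded near $0$ for such an $A$, so is $\nabla_Aw=(1+w^2)^{3/2}\nabla_A\hat w$. There are only countably many $\alpha$. □

**Lemma 2.2** (Kergin interpolation [20,21]) *For each tuple $\mathbf x=(x^0,\dots,x^s)$ of points in $\mathbb R^n$, not necessarily distinct, there is a linear projection $K_{\mathbf x}$ of $C^\infty(\mathbb R^n)$ onto the polynomials of degree at most $2s+1$ with the following properties.*

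(i) *$K_{\mathbf x}\theta$ and $\theta$ have the same value and gradient at every $x^a$.*

(ii) *The map $\mathbf x\mapsto K_{\mathbf x}\theta$ is $C^\infty$. For tuples in a closed ball, this map depends continuously, in the $C^1$ norm, on the restriction of $\theta$ to that ball in the $C^{2s+2}$ norm.*

This is interpolation at the nodes $x^0,x^0,\dots,x^s,x^s$. Property (ii) is read off from Micchelli's formula, which expresses $K_{\mathbf x}\theta$ through integrals of derivatives of $\theta$ over simplices spanned by the nodes.

**Lemma 2.3** *Let the data be $C^1$. If $x$ is a local minimizer of $\Phi_{b,\tau}$ on $\mathcal F$ and the MPEC-ACQ holds at $x$, then $x$ is proper Pareto M-stationary with $e\le\sigma\le(1+1/\tau)e$.*

*Proof* The directional derivative of $\Phi_{b,\tau}$ at $x$ is nonnegative on $\mathcal L(x)$. Thus $(d,\zeta)=(0,0)$ minimizes $\zeta+\tau\sum_i\langle\nabla f_i(x),d\rangle$ subject to $d\in\mathcal L(x)$ and $\langle\nabla f_i(x),d\rangle\le\zeta$ for active $i$. A local minimizer of an MPEC with affine constraints is M-stationary [2]. The multipliers of the last inequalities, extended by zeros, form a vector $\xi\in\Delta^r$. Dividing all multipliers by $\tau$ gives the claim with $\sigma=e+\xi/\tau$. □

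## 3 A Uniform Constraint Qualification for MOPEC

In this section, we define the constraint qualification, prove its genericity for the two classes of data, and derive the error bound.

**Definition 3.1** The MOPEC uniform constraint qualification (MOPEC-UCQ) holds for (1) iff there is $C_0>0$ with the following property. For every nonempty $I\subseteq\mathcal I_f$, with $s:=|I|$, and every $b\in\mathbb R^I$, there are $z_1,\dots,z_s\in\mathcal F$, not necessarily distinct, such that
$$\prod_{a=1}^s\|x-z_a\|\le C_0\big(|\psi_{I,b}(x)|+|\nabla\psi_{I,b}|(x)\big),\qquad\forall x\in\mathcal F. \tag{2}$$
We fix such points and write $Z_I(b):=\{z_1,\dots,z_s\}$.

*Remark 3.1* Take $I=\mathcal I_f^{-k}$ and $b=f_I(x^*)$. A positive slope at $x^*$ means that all objectives other than $f_k$ can be decreased at a linear rate within $\mathcal F$. This is a Mangasarian–Fromovitz-type requirement on the $k$-th $\varepsilon$-constraint problem, in the spirit of [5]. Condition (2) allows it to fail at $r-1$ points of each level and prescribes how fast it is restored away from them.

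For a tuple $\mathbf x=(x^0,\dots,x^s)$, put
$$P_a(\mathbf x):=\prod_{c\ne a}\|x^a-x^c\|,\qquad a=0,\dots,s.$$

Let $X\subseteq\mathbb R^n$ be compact and tame, and let $\varphi:X\to\mathbb R^s$ be continuous and tame. Fix a finite partition of $X$ into tame $C^1$ manifolds $S$ on which $\varphi$ is $C^1$, and denote by $\nabla_S$ the gradient along $S$. For $A\in\mathbb R^{s\times n}$, let $\varphi^A(x):=\varphi(x)+Ax$. We call $x\in S$ *$\varepsilon$-critical at level $b$* iff some $\sigma\in\Delta^s$ satisfies
$$\Big\|\sum_i\sigma_i\nabla_S\varphi^A_i(x)\Big\|\le\varepsilon,\qquad|\varphi_i^A(x)-b_i|\le\varepsilon\ \text{ whenever }\sigma_i>0. \tag{3}$$

The next lemma is the main step. It compares $s+1$ nearly critical points, each with its own tolerance.

**Lemma 3.1** *For almost every $A$, there is $C$ such that*
$$\min_{0\le a\le s}\frac{P_a(\mathbf x)}{\varepsilon_a}\le C \tag{4}$$
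*whenever $b\in\mathbb R^s$, $\varepsilon_0,\dots,\varepsilon_s>0$, and each $x^a$ is $\varepsilon_a$-critical at level $b$.*

*Proof* The matrices for which no such $C$ exists form a tame set. Suppose that it contains an open ball $U$. By (T2), there are tame functions $b,x^a,\sigma^a,\varepsilon_a$ of $(A,t)\in U\times\,]0,1[$ such that $(x^a,\sigma^a)$ satisfies (3) with $\varepsilon=\varepsilon_a$, and
$$0<\varepsilon_a\le tP_a(\mathbf x),\qquad a=0,\dots,s. \tag{5}$$
The points $x^a$ are distinct and bounded, and the $\varepsilon_a$ are bounded. Set $b_i:=0$ whenever $\sigma_i^a=0$ for all $a$. Then $b$ is bounded too. Define
$$d_i^a:=\varphi_i^A(x^a)-b_i\ \text{ if }\sigma_i^a>0,\qquad d_i^a:=0\ \text{ otherwise}.$$

Partition $U\times\,]0,1[$ by (T1) so that, on each piece, these functions are $C^1$, the support of each $\sigma^a$ is constant, and each $x^a$ stays in one manifold $S^a$. Fix $A$ such that $(A,t)$ lies in an open piece for all small $t$, and such that Lemma 2.1 applies to all components of $b$, $x^a$ and $d^a$. Almost every $A\in U$ qualifies.

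By (T3), $\varepsilon_a(A,t)$ is asymptotic to a positive multiple of a rational power of $t$. Since $|d_i^a|\le\varepsilon_a$, Lemma 2.1 gives
$$D_Ab=O(1),\qquad D_Ax^a=O(1),\qquad D_Ad^a=O(\varepsilon_a). \tag{6}$$
From now on, $O(\cdot)$ refers to $t\downarrow0$ and is uniform in all auxiliary vectors.

Let $\sigma_i^a>0$ and $E\in\mathbb R^{s\times n}$. Differentiating $d_i^a$ in the direction $E$ yields
$$D_Ad_i^a[E]=\big\langle\nabla_{S^a}\varphi_i^A(x^a),D_Ax^a[E]\big\rangle+(Ex^a)_i-D_Ab_i[E].$$
Multiply by $\sigma_i^a$ and sum over $i$. By (3) and (6),
$$\big\langle\sigma^a,\ Ex^a-D_Ab[E]\big\rangle=O(\varepsilon_a\|E\|).$$
For a unit vector $\nu\in\mathbb R^n$, let $M_\nu\in\mathbb R^{s\times s}$ be the transpose of the linear map $y\mapsto D_Ab[y\nu^T]$. Taking $E=y\nu^T$ with arbitrary $y\in\mathbb R^s$, we obtain
$$M_\nu\sigma^a=\langle\nu,x^a\rangle\,\sigma^a+O(\varepsilon_a),\qquad\|M_\nu\|=O(1). \tag{7}$$
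Thus the multipliers are approximate eigenvectors of matrices that do not depend on $a$.

The $s+1$ vectors $\sigma^j\in\mathbb R^s$ satisfy a nontrivial relation $\sum_jw_j\sigma^j=0$. For each $t$, choose an index $a$ that maximizes $|w_a|\varepsilon_a$. Then $w_a\ne0$. For $c\ne a$, put $\nu_c:=(x^a-x^c)/\|x^a-x^c\|$, and form, in any order, the product
$$T:=\prod_{c\ne a}\big(M_{\nu_c}-\langle\nu_c,x^c\rangle\,\mathrm{Id}\big).$$
Applying (7) to one factor at a time gives
$$T\sigma^j=\Big(\prod_{c\ne a}\langle\nu_c,x^j-x^c\rangle\Big)\sigma^j+O(\varepsilon_j).$$
The scalar product over $c$ vanishes for $j\ne a$ and equals $P_a(\mathbf x)$ for $j=a$. Therefore
$$0=T\sum_jw_j\sigma^j=w_aP_a(\mathbf x)\,\sigma^a+O(|w_a|\varepsilon_a).$$
Since $\|\sigma^a\|\ge s^{-1/2}$, we get $P_a(\mathbf x)=O(\varepsilon_a)$. This contradicts (5) for small $t$. Hence the exceptional set has no interior, and it is null by (T1). □

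*Remark 3.2* Differentiating tame selections with respect to a parameter is a standard device; compare [13]. Relation (7) is an approximate form of what infinitesimal stability gives for a stable smooth map [22], but no stability is assumed here. The passage from (7) to (4) is akin to Ostrowski's bound for perturbed eigenvalues. The next proof uses the classical idea of weighted Fekete points.

**Lemma 3.2** *Let $X$ be a nonempty compact set of diameter $D$, and let $\omega:X\to[0,\infty]$. Suppose that (4) holds with some $C>0$ whenever $x^a\in X$ and $\omega(x^a)<\varepsilon_a<\infty$ for all $a$. Then there are $z_1,\dots,z_s\in X$ such that*
$$\prod_{a=1}^s\|x-z_a\|\le2\max\{C,D^s\}\,\omega(x),\qquad\forall x\in X.$$

*Proof* If $X$ has at most $s$ points, list all of them. Otherwise, let $C':=\max\{C,D^s\}$ and $\omega_\delta:=\min\{\omega,1\}+\delta$ with $\delta>0$. Every tuple satisfies
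$$\min_aP_a(\mathbf x)/\omega_\delta(x^a)\le C'. \tag{8}$$
This follows from (4) if all $\omega(x^a)<1$, and from $P_a\le D^s$ otherwise.

For a finite list of points, let $W$ be the product of their pairwise distances divided by the product of their values of $\omega_\delta$. On lists of length $s$, the supremum of $W$ is positive and finite. Choose $z_1,\dots,z_s$ attaining at least half of it.

Let $z_0\in X$ differ from these points, and put $\mathbf z:=(z_0,\dots,z_s)$. Deleting $z_a$ from $\mathbf z$ gives a list with value $W(\mathbf z)\,\omega_\delta(z_a)/P_a(\mathbf z)$. The choice of $z_1,\dots,z_s$ and (8) imply
$$\frac{\omega_\delta(z_0)}{P_0(\mathbf z)}\ge\frac12\max_a\frac{\omega_\delta(z_a)}{P_a(\mathbf z)}\ge\frac1{2C'}.$$
Hence $\prod_a\|x-z_a\|\le2C'\omega_\delta(x)$ on $X$. Let $\delta\downarrow0$ along a sequence for which the $z_a$ converge. □

**Theorem 3.1** *Suppose that $\mathcal F$ is compact and subanalytic, and that $f|_{\mathcal F}$ is continuous and subanalytic. For almost every $A\in\mathbb R^{r\times n}$, problem (1) with objective $f(x)+Ax$ satisfies the MOPEC-UCQ.*

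The hypotheses hold, for example, for analytic or continuous semialgebraic data with bounded feasible region.

*Proof* Partition $\mathcal F$ by (T1) so that $f$ is $C^1$ on each piece. By Fubini's theorem, for almost every $A$, Lemma 3.1 applies to $X=\mathcal F$ and $\varphi=f_I$ simultaneously for all nonempty $I$. Fix such an $A$, and write $f$ for the perturbed objective. Given $I$ and $b$, let $\omega:=|\psi_{I,b}|+|\nabla\psi_{I,b}|$.

Let $x\in S$ and $\varepsilon>\omega(x)$. Moving along curves in $S$, we see that
$$\max_{i\text{ active}}\langle\nabla_Sf_i(x),\nu\rangle\ge-\varepsilon\|\nu\|$$
for every vector $\nu$ tangent to $S$. By separation, some convex combination of the active gradients $\nabla_Sf_i(x)$ has norm at most $\varepsilon$. Each active index also satisfies $|f_i(x)-b_i|\le\varepsilon$. Thus $x$ is $\varepsilon$-critical at level $b$.

Lemmas 3.1 and 3.2 now give (2), with a constant independent of $b$. There are finitely many sets $I$. □

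We next treat smooth data, which need not be tame. Kergin interpolation lets us compare them with polynomial data even when points collide; it is used for a similar purpose in [23]. Write $\theta:=(f,g,h,G,H)$ and $N:=r+p+q+2m$.

**Theorem 3.2** *There is a residual subset of $C^\infty(\mathbb R^n,\mathbb R^N)$, in the Whitney topology, on which the MPEC-LICQ holds at every feasible point, and the MOPEC-UCQ holds whenever $\mathcal F$ is nonempty and compact.*

*Proof* Fix $I$ and $s=|I|$. Call $x$ *weakly $\varepsilon$-critical for $\theta$ at level $b$* iff $x$ is feasible and some $\sigma\in\Delta^s$ has the following two properties:

- $|f_i(x)-b_i|\le\varepsilon$ whenever $\sigma_i>0$;
- $\sum_{i\in I}\sigma_i\nabla f_i(x)$ lies within $\varepsilon$ of the span of the gradients of the constraint functions vanishing at $x$.

For $t>0$, call a tuple $\mathbf x$ *$t$-bad for $\theta$* iff, for some $b$ and some $0<\varepsilon_a\le tP_a(\mathbf x)$, every $x^a$ is weakly $\varepsilon_a$-critical at level $b$. This is a semialgebraic condition on $t$, $\mathbf x$, and the values and gradients of $\theta$ at the $x^a$.

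Let $B_R$ be the closed ball of radius $R$ about the origin. Let $\Gamma_R(\theta)$ be the supremum of $1/t$ over all $t$-bad tuples in $B_R$, with $\sup\emptyset:=0$. Denote by $V_d$ the space of polynomial data of degree at most $d$.

*Step 1: polynomial data.* Let $d\ge1$ and $\vartheta\in V_d$. Partition the part of its feasible region in $B_R$ compatibly with the zero sets of all constraint functions. The tangent space of a piece is orthogonal to the gradients of the constraint functions vanishing on it. Hence weakly $\varepsilon$-critical points are $\varepsilon$-critical in the sense of (3).

By Lemma 3.1 and Fubini's theorem, $\Gamma_R$ is finite almost everywhere on $V_d$. It is also semialgebraic there. So every nonempty open subset of $V_d$ contains a nonempty open set on which $\Gamma_R$ is bounded.

*Step 2: the limiting bad set.* Let $\Sigma\subseteq(\mathbb R^n)^{s+1}\times V_{2s+1}$ consist of all limits of pairs $(\mathbf x_j,\vartheta_j)$ such that $\mathbf x_j$ is $t_j$-bad for $\vartheta_j$ and $t_j\to0$. This set is closed and semialgebraic, so it is a finite union of $C^\infty$ manifolds, which we call strata [19]. Put
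$$J_\theta(\mathbf x):=(\mathbf x,K_{\mathbf x}\theta),$$
where $K_{\mathbf x}$ acts componentwise. We claim that $J_\theta$ cannot meet a stratum transversally, for any smooth $\theta$.

Suppose that it does, at a tuple in the interior of some $B_R$. A transversal intersection persists under $C^1$-small perturbations. Approximate $\theta$ by polynomials in $C^{2s+2}(B_R)$. By Lemma 2.2(ii), there are $d\ge2s+1$ and a nonempty open set $\mathcal O\subseteq V_d$ such that, for every $\vartheta\in\mathcal O$, the map $J_\vartheta$ meets $\Sigma$ at a tuple in the interior of $B_R$. By Step 1, we may shrink $\mathcal O$ so that $\Gamma_R$ is bounded on it.

Take $\vartheta\in\mathcal O$ and such a tuple $\mathbf x$. There are $(\mathbf x_j,\vartheta_j)\to(\mathbf x,K_{\mathbf x}\vartheta)$ with $\mathbf x_j$ being $t_j$-bad for $\vartheta_j$ and $t_j\to0$. Set
$$\tilde\vartheta_j:=\vartheta+\vartheta_j-K_{\mathbf x_j}\vartheta\in V_d.$$
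Then $\tilde\vartheta_j\to\vartheta$. By Lemma 2.2(i), $\tilde\vartheta_j$ and $\vartheta_j$ have the same values and gradients at the points of $\mathbf x_j$. Hence $\Gamma_R(\tilde\vartheta_j)\ge1/t_j$ for large $j$, which contradicts the boundedness on $\mathcal O$. The claim follows.

*Step 3: genericity.* For fixed $\theta$, the map
$$(\mathbf x,\vartheta)\mapsto J_{\theta+\vartheta}(\mathbf x)=(\mathbf x,K_{\mathbf x}\theta+\vartheta)$$
is a diffeomorphism of $(\mathbb R^n)^{s+1}\times V_{2s+1}$. By the parametric transversality theorem [22], $J_{\theta+\vartheta}$ is transversal to all strata for almost every $\vartheta$. By Step 2, it then misses $\Sigma$.

Let $\mathcal G_{I,R}$ be the set of $\theta$ for which $J_\theta(B_R^{s+1})$ misses $\Sigma$. It is open because $\Sigma$ is closed. It is dense because we may multiply $\vartheta$ by a fixed cutoff function equal to one near $B_R$.

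For $\theta\in\mathcal G_{I,R}$ we have $\Gamma_R(\theta)<\infty$. Otherwise there would be $t_j$-bad tuples $\mathbf x_j$ in $B_R$ with $t_j\to0$. They are also $t_j$-bad for $K_{\mathbf x_j}\theta$, so a limit point would be mapped into $\Sigma$.

The data satisfying the MPEC-LICQ at all feasible points contain a residual set, by Sard's theorem; see [12]. Intersect that set with all $\mathcal G_{I,R}$, $R\in\mathbb N$, and let $\theta$ belong to the intersection, with $\emptyset\ne\mathcal F\subseteq B_R$.

Near any $x\in\mathcal F$, the common zero set of the constraint functions vanishing at $x$ is a manifold contained in $\mathcal F$. Its normal space is the span of their gradients. The argument of Theorem 3.1 on this manifold shows that $x$ is weakly $\varepsilon$-critical whenever $\varepsilon>|\psi_{I,b}(x)|+|\nabla\psi_{I,b}|(x)$. Thus the hypothesis of Lemma 3.2 holds with $C=\Gamma_R(\theta)+1$, and (2) follows. □

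We now turn (2) into error bounds. The use of slopes for this purpose is standard [24].

**Theorem 3.3** *Suppose that the MOPEC-UCQ holds. There is $C$ such that the following statements hold for every nonempty $I\subseteq\mathcal I_f$, every $b\in\mathbb R^I$ and every $x\in\mathcal F$, where $s:=|I|$ and $\eta:=\psi_{I,b}(x)_+$.*

(i) *With the points of Definition 3.1,*
$$\operatorname{dist}\big(x,Q_I(b)\cup Z_I(b)\big)\prod_{a=1}^s\|x-z_a\|\le C\eta. \tag{9}$$
*In particular,*
$$\operatorname{dist}\big(x,Q_I(b)\cup Z_I(b)\big)\le C\eta^{1/(s+1)}. \tag{10}$$

(ii) *Within distance $C\eta^{1/(s+1)}$ of $x$, there is a point of $Q_I(b)$ or a local minimizer of $\psi_{I,b}$ on $\mathcal F$. Hence $Z_I(b)$ can be omitted from (10) if $\psi_{I,b}$ has no local minimizer on $\mathcal F$ with positive value.*

*Proof* Write $\psi,Q,Z$ for $\psi_{I,b},Q_I(b),Z_I(b)$. We may assume that $\eta>0$.

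(i) Let $d:=\operatorname{dist}(x,Q\cup Z)\le D$, and assume that $d>0$. Let $y$ minimize $\psi_++(2\eta/d)\|\cdot-x\|$ on $\mathcal F$. Comparison with $x$ gives $\|y-x\|\le d/2$ and $\psi(y)\le\eta$. In particular $y\notin Q$, so $\psi(y)>0$. Minimality and the triangle inequality give $|\nabla\psi|(y)\le2\eta/d$. Moreover, $\|y-z_a\|\ge\|x-z_a\|/2$ for all $a$. By (2),
$$2^{-s}\prod_a\|x-z_a\|\le C_0\Big(\eta+\frac{2\eta}d\Big)\le\frac{C_0(D+2)\eta}{d}.$$
This proves (9). Since every factor in the product is at least $d$, (10) follows.

(ii) Let $\rho:=K\eta^{1/(s+1)}$, where $K^{s+1}>C_0(D+1)$. If $\rho>D$, take a global minimizer of $\psi$. Otherwise, consider the $s+1$ shells
$$\{y:t_j\le\|y-x\|\le t_j+\rho\},\qquad t_j:=(3j+1)\rho,\quad j=0,\dots,s.$$
Their open $\rho$-neighborhoods are disjoint, so one of the shells has distance at least $\rho$ from $Z$. For that $j$, let $y$ minimize
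$$\psi_++(\eta/\rho)\big(\|\cdot-x\|-t_j\big)_+$$
on $\mathcal F$. Then $\psi(y)\le\eta$ and $\|y-x\|\le t_j+\rho\le(3s+2)\rho$.

If $\psi(y)\le0$, then $y\in Q$. If $\psi(y)>0$ and $\|y-x\|<t_j$, then $y$ is a local minimizer of $\psi$. In the remaining case, $y$ lies in the shell, $\psi(y)>0$ and $|\nabla\psi|(y)\le\eta/\rho$. Then (2) gives $\rho^s\le C_0(D+1)\eta/\rho$, contrary to the choice of $K$. □

The number of exceptional points cannot be reduced.

*Example 3.1* Let $n=s$ and $f_i(x)=x_i$ for $i\in I=\{1,\dots,s\}$, with the constraints $0\le x_i\perp1-x_i\ge0$. After any small linear perturbation of the objectives, or any small smooth perturbation of all data, $\mathcal F$ consists of $2^s$ points close to $\{0,1\}^s$. Let $y^a$ be the one close to $e^a$, and put $b_a:=f_a(y^a)-\eta$ with $\eta>0$ small.

Each $y^a$ has residual $\eta$ and lies at distance at least $1/2$ from every other feasible point. Letting $\eta\downarrow0$ shows that a uniform bound of the form (10), with any positive exponent, needs $s$ exceptional points. For the unperturbed problem, the levels $b=(1-\eta)e$ need $2^s-1$ points. Thus genericity cannot be dropped either.

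## 4 Trade-Offs and Proper Pareto Stationarity for MOPEC

In this section, the MOPEC-UCQ holds and every $f_i$ is Lipschitz on $\mathcal F$ with constant $L>0$. By Theorems 3.1 and 3.2, this covers generic subanalytic problems with Lipschitz objectives and generic smooth problems, when $\mathcal F$ is compact.

For $x^*\in\mathcal F$, the loss incurred in the objectives other than $f_k$ is
$$\ell_k(x;x^*):=\max_{i\ne k}\,(f_i(x)-f_i(x^*))_+ .$$
Proper efficiency in the sense of Geoffrion [3] asks that the gain $f_k(x^*)-f_k(x)$ be bounded by a multiple of this loss. The next theorem describes what remains true at all Pareto optimal solutions.

**Theorem 4.1** *Under the assumptions of this section, there is one constant $C$ for which the following statements hold for every $k\in\mathcal I_f$.*

(i) *For every Pareto optimal $x^*$, there is a set $Z\subseteq\mathcal F$ of at most $r-1$ points such that*
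$$\min\big\{f_k(x^*)-f_k(x),\ \operatorname{dist}(x,Z)\big\}\le C\,\ell_k(x;x^*)^{1/r},\qquad\forall x\in\mathcal F .$$

(ii) *For every locally Pareto optimal $x^*$ and all $x\in\mathcal F$ near $x^*$,*
$$f_k(x^*)-f_k(x)\le C\,\ell_k(x;x^*)^{1/r}. \tag{11}$$

(iii) *For every $b$ at which the $k$-th $\varepsilon$-constraint problem is feasible, and every $\eta>0$,*
$$v_k(b)-v_k(b+\eta e)\le C\eta^{1/r}+J,$$
*where $J$ is the sum of the $r-1$ largest jumps of $t\mapsto v_k(b+te)$ on $[0,\eta]$. In particular, if all these functions are continuous, (11) holds for all Pareto optimal $x^*$ and all $x\in\mathcal F$.*

(iv) *For every weakly Pareto optimal $x^*$, there is a set $Z\subseteq\mathcal F$ of at most $r$ points such that*
$$\operatorname{dist}(x,Z)^{r+1}\le C\max_{i\in\mathcal I_f}\,(f_i(x)-f_i(x^*)),\qquad\forall x\in\mathcal F .$$

*Proof* Let $C_1$ be the constant of Theorem 3.3. In (i)–(iii), take $I=\mathcal I_f^{-k}$, so that $s+1=r$, and write $Q:=Q_I(b)$ and $Z:=Z_I(b)$.

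(i) Let $b=f_I(x^*)$. Pareto optimality gives $f_k\ge f_k(x^*)$ on $Q$. Hence $f_k(x^*)-f_k(x)\le L\operatorname{dist}(x,Q)$, and the claim follows from (10).

(ii) Again let $b=f_I(x^*)$, so that $x^*\in Q$. For $x$ near $x^*$, every point of $Z\setminus\{x^*\}$ is farther from $x$ than $x^*$ is. Thus (10) gives $\operatorname{dist}(x,Q)\le C_1\ell_k(x;x^*)^{1/r}$. A nearest point $y\in Q$ to $x$ satisfies $\|y-x^*\|\le2\|x-x^*\|$, so $f_k(y)\ge f_k(x^*)$ by local optimality. The Lipschitz property gives (11).

(iii) Put $\rho:=C_1\eta^{1/r}$ and $v(t):=v_k(b+te)$. For $t\in[0,\eta]$, let $x_t$ be a solution at level $b+te$. By (10), $x_t$ lies within $\rho$ of $Q$ or of some $z\in Z$. In the first case, $v(0)-L\rho\le v(t)\le v(0)$. In the second, $|v(t)-f_k(z)|\le L\rho$.

Hence $v([0,\eta])$ is covered by at most $r$ closed intervals of length at most $2L\rho$. The uncovered part of $[v(\eta),v(0)]$ consists of at most $r-1$ open intervals. Since $v$ is nonincreasing, each of them lies inside a jump of $v$. Therefore $v(0)-v(\eta)\le2rL\rho+J$.

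For the last assertion, take $b=f_I(x^*)$ and $\eta=\ell_k(x;x^*)$. Then $v_k(b)=f_k(x^*)$ and $f_k(x)\ge v_k(b+\eta e)$.

(iv) Take $I=\mathcal I_f$ and $b=f(x^*)$. Then $\psi_{I,b}\ge0$ on $\mathcal F$. At every point of $Q_I(b)$, both $\psi_{I,b}$ and its slope vanish. So $Q_I(b)\subseteq Z_I(b)$ by (2), and (9) gives the claim. □

We next obtain positive multipliers. The approximation below is uniform over the whole weakly Pareto optimal set, including the solutions at which no positive multipliers exist.

**Theorem 4.2** *Under the assumptions of this section, there is $C$ with the following property. For every $b\in\mathbb R^r$, every global minimizer $x^*$ of $\psi_{\mathcal I_f,b}$ on $\mathcal F$, and every $\tau>0$, the function $\Phi_{b,\tau}$ has a local minimizer $x_\tau$ on $\mathcal F$ with*
$$\|x_\tau-x^*\|\le C\tau^{1/(r-1)}. \tag{12}$$
*If, in addition, the data are $C^1$ and the MPEC-ACQ holds on $\mathcal F$, then every weakly Pareto optimal solution lies within $C\tau^{1/(r-1)}$ of a proper Pareto M-stationary point with $e\le\sigma\le(1+1/\tau)e$.*

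The additional assumptions hold automatically for the generic smooth problems of Theorem 3.2.

*Proof* Write $\psi:=\psi_{\mathcal I_f,b}$. Adding a multiple of $e$ to $b$, we may assume that $\psi(x^*)=0$. Then $\psi\ge0$ on $\mathcal F$ and $f(x^*)\le b$. Put $\Lambda:=rL$ and
$$\Phi(y):=\psi(y)+\tau\sum_{i=1}^r\big(f_i(y)-f_i(x^*)\big)\ \ge\ \psi(y)-\Lambda\tau\|y-x^*\|. \tag{13}$$
The function $\Phi$ differs from $\Phi_{b,\tau}$ by a constant.

Let $Z$ be the union over $k$ of the sets $Z_I(b_I)$ with $I=\mathcal I_f^{-k}$. It has at most $N_0:=r(r-1)$ points. Let $\rho:=K\tau^{1/(r-1)}$, where
$$(K/2)^{r-1}>C_0\Lambda(D+3).$$
The shells $\{y:t_j\le\|y-x^*\|\le2t_j\}$, with $t_j:=4^j\rho$ and $j=0,\dots,N_0$, have disjoint open $\rho/2$-neighborhoods. Choose $j$ such that the $j$-th shell has distance at least $\rho/2$ from $Z$. On $\mathcal F$, minimize
$$\Psi(y):=\Phi(y)+2\Lambda\tau\big(\|y-x^*\|-t_j\big)_+ .$$

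Note that $\Psi(x^*)=0$. If the minimum is zero, $x^*$ itself is a local minimizer of $\Phi$. Otherwise, a minimizer $y$ has $\Psi(y)<0$, and (13) gives $\|y-x^*\|<2t_j$. If $\|y-x^*\|<t_j$, then $y$ is a local minimizer of $\Phi$, and (12) holds with $C=4^{N_0}K$.

It remains to exclude that $y$ lies in the shell. Since $\Phi(y)<0\le\psi(y)$, some $k$ satisfies $f_k(y)<f_k(x^*)\le b_k$. This index is not active at $y$. Hence $\psi$ coincides near $y$ with $\psi_{I,b_I}$ for $I=\mathcal I_f^{-k}$. By (13), $0\le\psi(y)\le\Lambda D\tau$. By the minimality of $y$, $|\nabla\psi|(y)\le3\Lambda\tau$. Now (2) gives
$$(\rho/2)^{r-1}\le C_0\Lambda(D+3)\tau,$$
contrary to the choice of $K$. This proves (12).

Finally, a weakly Pareto optimal $x^*$ minimizes $\psi_{\mathcal I_f,b}$ for $b=f(x^*)$. Apply (12) and Lemma 2.3. □

The exponents are attained on an open set of problems, so no stronger genericity assumption can improve them.

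*Example 4.1* Let $x=(t,u,y,z)\in\mathbb R\times\mathbb R^{r-2}\times\mathbb R\times\mathbb R$, with constraints $\|x\|^2\le1/64$ and $0\le y\perp z\ge0$. Take
$$f_1=t^r+\sum_{j=1}^{r-2}u_j(t^j-1)+y+z,\qquad f_{1+j}=u_j\ \ (1\le j\le r-2),\qquad f_r=-t .$$
Consider any sufficiently small linear perturbation of the objectives, or smooth perturbation of all data. The perturbed functions $(-f_r,f_2,\dots,f_{r-1},G,H)$ are coordinates on a neighborhood of $\mathcal F$, and we rename them $(t,u,y,z)$. In these coordinates, $f_1$ becomes a function $\phi$ that is $C^r$-close to the displayed polynomial on $[-1/4,1/4]^{r+1}$. On this cube,
$$-2\le\partial_{u_j}\phi\le-\tfrac12,\qquad\partial_y\phi,\ \partial_z\phi\ge\tfrac12,\qquad\partial_t^r\phi\ge1. \tag{14}$$

Consider the equations $\partial_t^j\phi(t,u,0,0)=0$ for $j=1,\dots,r-1$. Before the perturbation, their linear parts at the origin are $j!\,u_j$ for $j\le r-2$ and $r!\,t$ for $j=r-1$. So they have a solution $(t^*,u^*)$ near the origin after the perturbation. Put $x^*:=(t^*,u^*,0,0)$ and $\phi^*:=\phi(x^*)$. By (14) and Taylor's formula, a feasible point with $t\ge t^*$ and $u\le u^*$ satisfies
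$$\phi-\phi^*\ge\frac{(t-t^*)^r}{r!}+\frac12\Big(\sum_j(u_j^*-u_j)+y+z\Big). \tag{15}$$
Hence $x^*$ is Pareto optimal. The $t$-component of the multiplier equation at $x^*$ reads $\sigma_r=0$. Thus $x^*$ has no positive multipliers, and every constraint qualification that would guarantee them fails there.

Let $x_\delta:=(t^*+\delta,u^*,0,0)$ with $\delta\downarrow0$. The gain in $f_r$ is $\delta$, whereas $\ell_r(x_\delta;x^*)=O(\delta^r)$. By (15), the set $Q:=Q_I(f_I(x^*))$ with $I=\mathcal I_f^{-r}$ lies in $\{t\le t^*\}$. So, for every finite set $Z$, there is $c>0$ with $\operatorname{dist}(x_\delta,Q\cup Z)\ge c\delta$ for small $\delta$. Therefore $1/r$ is optimal in Theorem 4.1(i)–(ii). Taking $r=s+1$ shows that $1/(s+1)$ is optimal in (10).

Finally, let $b=f(x^*)$, let $\tau$ be small, and let $x$ be a local minimizer of $\Phi_{b,\tau}$ close to $x^*$. By (14), $y=z=0$. Some $\xi\in\Delta^r$ supported on the active indices satisfies
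$$(\xi_1+\tau)\,\partial_t\phi=\xi_r+\tau,\qquad(\xi_1+\tau)\,|\partial_{u_j}\phi|=\xi_{1+j}+\tau .$$
Since $\partial_t\phi$ is small near $x^*$, so is $\xi_r$. By (14), $\xi_1,\dots,\xi_{r-1}$ are then all positive. Hence $u=u^*+\ell e$ and $\phi=\phi^*+\ell$, where $\ell:=\psi_{\mathcal I_f,b}(x)\ge0$. As $\phi$ decreases in $u$, we get $\ell=O(|t-t^*|^r)$. Consequently,
$$\frac\tau{1+\tau}\le\partial_t\phi(x)=O\big(|t-t^*|^{r-1}+\ell\big)=O\big(|t-t^*|^{r-1}\big),$$
and the exponent in (12) is optimal.

*Remark 4.1* The last computation concerns the scalarization with a fixed reference point $b$. We do not claim that $\tau^{1/(r-1)}$ is the optimal distance to the set of all proper Pareto M-stationary points with $e\le\sigma\le(1+1/\tau)e$. Also, the examples use a dimension that grows with $r$, so optimality refers to bounds independent of $n$.

## 5 Conclusions

We have identified a constraint qualification that a generic MOPEC with compact feasible region satisfies at all points and all levels. The results are related as follows:

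- subanalytic data and almost every linear perturbation of the objectives, or generic $C^\infty$ data $\Rightarrow$ MOPEC-UCQ;
- MOPEC-UCQ $\Rightarrow$ a Hoffman-type bound, uniform in the level, with exponent $1/(s+1)$ and $s$ exceptional points;
- MOPEC-UCQ and Lipschitz objectives $\Rightarrow$ uniform $r$-th root bounds for trade-offs and for the $\varepsilon$-constraint value functions, up to $r-1$ exceptional points or jumps;
- MOPEC-UCQ, $C^1$ data and MPEC-ACQ $\Rightarrow$ uniform approximation of all weakly Pareto optimal solutions by proper Pareto M-stationary points.

Two questions are left open. Our constants are not explicit, and it would be useful to estimate them in terms of the size of a random perturbation. We also do not know whether linear perturbations of the objectives suffice for the MOPEC-UCQ when the data are smooth and satisfy the MPEC-LICQ but are not subanalytic.
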